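\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\bA}{\mathbf{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}
\begin{document}

\title{Optimal exponential time, under SETH, for the $P$-matrix test and for
the $\infty$- and $2$-norm error bounds of the extended vertical LCP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The global error bound for the extended vertical LCP with $k+1$ blocks of
order $n$ contains a constant which is a maximum over all row-wise convex
combinations of the blocks. We determine the exponential cost of calculating
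this constant in the $\infty$-norm and in the $2$-norm. The lower bounds
assume the strong exponential time hypothesis (SETH). Up to polynomial
factors, time $2^n$ suffices for every $k$ to test the row $\W$-property and
to calculate the $\infty$-norm constant exactly. Under SETH the base $2$
cannot be lowered, even for the standard LCP: no algorithm recognizes
$P$-matrices in time $(2-\varepsilon)^n$, and none estimates in that time the
Chen--Xiang constant of a nonsymmetric positive definite matrix within a
factor $2^{n^c}$. In the $2$-norm, with inverse polynomial relative accuracy,
the optimal base under SETH is $k+1$. In both norms the lower bounds for
accurate calculation remain true for strictly diagonally dominant blocks.
\end{abstract}

\section{Introduction}

Let $k\geq1$, $\bA=(A_0,\ldots,A_k)$ with $A_j\in\R^{n\times n}$, and
$\mathbf{q}=(q_0,\ldots,q_k)$ with $q_j\in\R^n$. The extended vertical linear
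complementarity problem, EVLCP($\bA,\mathbf{q}$), is the equation
\begin{equation}\label{eq:evlcp}
r(x):=\min\{A_0x+q_0,\ldots,A_kx+q_k\}=0,
\end{equation}
the minimum being taken in each component. It contains the vertical LCP of
Cottle and Dantzig \cite{CD}. The case $\bA=(I,M)$, $q_0=0$ is the standard
LCP \cite{CPS}. Problem (\ref{eq:evlcp}) has exactly one solution $x^*$ for
every $\mathbf{q}$ if and only if $\bA$ has the row $\W$-property \cite{GS}.
For $\bA=(I,M)$ this says that $M$ is a $P$-matrix, that is, all its principal
minors are positive.

In applications, such as discretized Bellman equations and piecewise linear
networks, one knows the residual $r(x)$ of a computed point and wants to know
its error. Following Mathias and Pang \cite{MP}, Chen and Xiang \cite{CX}
proved for the standard LCP with a $P$-matrix that
\begin{equation}\label{eq:cx}
\|x-x^*\|_p\leq\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_p\,\|r(x)\|_p,
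\qquad D=\mathrm{diag}(d).
\end{equation}
Zhang, Chen and Xiu \cite{ZCX} extended (\ref{eq:cx}) to the EVLCP. Their
constant $\alpha_p(\bA)$ is the maximum of $\|((I-D)A'_j+DA'_l)^{-1}\|_p$ over
$d\in[0,1]^n$ and over all pairs of blocks $A'_j,A'_l$ of all row
rearrangements of $\bA$. Here a row rearrangement permutes the $i$-th rows
among the blocks, separately for each $i$. Wu and Wang \cite{WW} showed that
$\binom{k+1}{2}^n$ maximizations over $d$ suffice to obtain $\alpha_p(\bA)$.
To reduce this workload they proved
\begin{equation}\label{eq:beta}
\|x-x^*\|_p\leq\beta_p(\bA)\|r(x)\|_p,\qquad
\beta_p(\bA):=\max_{\mathbf{D}}\|A_{\mathbf{D}}^{-1}\|_p,
\end{equation}
where $A_{\mathbf{D}}=D_0A_0+\cdots+D_kA_k$ and $\mathbf{D}=(D_0,\ldots,D_k)$
ranges over the tuples of nonnegative diagonal matrices with sum $I$. They
also gave explicit upper estimates of $\beta_p(\bA)$ under two dominance
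conditions.

Formula (\ref{eq:beta}) is a single maximization, but a nonconvex one, so the
question behind \cite{WW} remains: how much work does the error bound really
take? It is known that testing the $P$-property is co-NP-complete \cite{Cox},
that hardness persists for the classes between the $P$- and the $P_0$-matrices
\cite{MVV}, and that related constants for absolute value equations are
NP-hard to calculate \cite{ZH}. On the other side, the test of Tsatsomeros and
Li \cite{TL} recognizes $P$-matrices in $O(2^n)$ arithmetic operations. These
results leave open whether time $1.5^n$, say, is possible, and how the base
depends on $k$.

We answer both questions. Our lower bounds use SETH \cite{IP}, the hypothesis
that exhaustive search is essentially optimal for satisfiability. Some
hypothesis is needed, since they imply $\mathrm{P}\neq\mathrm{NP}$. In the
table below, $k\geq1$ is fixed, polynomial factors are omitted,
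$\varepsilon\in(0,1)$ and $c\geq1$ are arbitrary, and $C$ is a constant
depending on $k$ and $\varepsilon$. The last column gives a special case in
which the lower bound already holds.

\begin{center}\small
\begin{tabular}{llll}
\hline
Task & Sufficient & Too little under SETH & Even for\\
\hline
row $\W$-property & $2^n$ & $(2-\varepsilon)^n$ & $(I,M)$\\
$\beta_p$ within a factor $2^{n^c}$ & $2^n$ & $(2-\varepsilon)^n$ &
$(I,M)$, $M$ positive definite\\
$\beta_\infty$ exactly & $2^n$ & $(2-\varepsilon)^n$ & dominant blocks\\
$\beta_2$ within a factor $1+n^{-C}$ & $(k+1)^n$ & $(k+1-\varepsilon)^n$ &
dominant blocks\\
\hline
\end{tabular}
\end{center}

\noindent
Thus the number of blocks has no exponential effect in the $\infty$-norm,
while under SETH it has the full effect in the $2$-norm. The first line shows
that, under SETH, the base in the Tsatsomeros--Li test is optimal. To our
knowledge no matching lower bound was known for any of these tasks. We also
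prove that $\alpha_p=\beta_p$, which is the problem posed at the end of
\cite{WW}; this part is elementary.

The lower bounds are the main results. The classical hardness proofs
\cite{PR,Cox} start from the maximum cut problem. That problem can be solved
in time $O(1.74^n)$ \cite{Wil}, so it cannot give the base $2$. One must start
from satisfiability and spend about one row per variable and none per clause.
We evaluate all clauses in the same rows and allow them to interfere. The
total interference is described by $O(\log n)$ bits, which a few extra rows
can guess. A skew-symmetric matrix then turns the resulting linear equations
into the vanishing of a principal minor.

Section 2 gives the algorithms, and Section 3 proves the lower bounds. Section
4 works through three small examples. Section 5 concludes.

We use the following notation and facts. The $i$-th row of $A$ is
$A_{i\cdot}$, the principal submatrix on an index set $S$ is $A_{SS}$, and
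$e_l$ is the $l$-th unit vector. We call $M$ positive definite if $z^TMz>0$
for $z\neq0$, without requiring symmetry. The block matrix $\bA$ has the row
$\W$-property if and only if every $A_{\mathbf{D}}$ is nonsingular; see
\cite{SG} and \cite[Lemma 3.4]{WW}. For $\sigma\in\{0,\ldots,k\}^n$, the
\emph{row representative} $A^\sigma$ is the matrix with rows
$(A_{\sigma_i})_{i\cdot}$. We call $\bA$ \emph{dominant} if
\begin{equation}\label{eq:dom}
\min_j\,(A_j)_{ii}>\sum_{l\neq i}\max_j|(A_j)_{il}|\qquad(i=1,\ldots,n).
\end{equation}
This implies the hypotheses of both Theorem 3.2 and Theorem 3.3 of \cite{WW},
and hence the row $\W$-property. If $a_{ii}-\sum_{l\neq i}|a_{il}|\geq\delta>0$
for all $i$, then $\|A^{-1}\|_\infty\leq1/\delta$ \cite{Var}.

Inputs are rational, $L$ is their binary length, and time is counted in bit
operations. To \emph{estimate} $\beta$ \emph{within a factor} $f$ means to
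output a number in $[\beta,f\beta]$. SETH states that for every $\gamma<1$
there is $w$ such that satisfiability of CNF formulas with $N$ variables and
at most $w$ literals per clause cannot be decided in time $O(2^{\gamma N})$.
Our reductions are deterministic, so the lower bounds cover randomized
algorithms whenever SETH is assumed for them.

\section{Upper bounds on the calculation time}

We first reduce the maximum in (\ref{eq:beta}) to a finite one.

\begin{prop}\label{p:vertex}
If $\bA$ has the row $\W$-property, then for $1\leq p\leq\infty$,
\[
\alpha_p(\bA)=\beta_p(\bA)=\max_\sigma\|(A^\sigma)^{-1}\|_p .
\]
This number is the least constant for which the inequality in
$(\ref{eq:beta})$ holds for all $x$ and $\mathbf{q}$.
\end{prop}
\pf Fix $\mathbf{D}$ and put $\omega_\sigma=\prod_i(D_{\sigma_i})_{ii}$. The
determinant and the entries of the adjugate are affine in each row. Hence
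\[
\det A_{\mathbf{D}}=\sum_\sigma\omega_\sigma\det A^\sigma,\qquad
A_{\mathbf{D}}^{-1}=\sum_\sigma
\frac{\omega_\sigma\det A^\sigma}{\det A_{\mathbf{D}}}\,(A^\sigma)^{-1}.
\]
The matrices $A_{\mathbf{D}}$ form a connected set of nonsingular matrices, so
their determinants have one sign. Therefore $A_{\mathbf{D}}^{-1}$ is a convex
combination of the $(A^\sigma)^{-1}$, which gives the second equality. The
matrices in the definition of $\alpha_p$ have the form $A_{\mathbf{D}}$ and
include every $A^\sigma$. This gives the first.

For the last assertion, fix $\sigma$ and set $(q_j)_i=0$ if $j=\sigma_i$ and
$(q_j)_i=1$ otherwise. Then $x^*=0$, and $r(x)=A^\sigma x$ near $0$. So every
valid constant is at least $\|(A^\sigma)^{-1}\|_p$. \epf

\begin{prop}\label{p:two}
If $\bA$ has the row $\W$-property and $0<\delta<1$, then $\beta_2(\bA)$ can
be estimated within a factor $1+\delta$ in time
$(k+1)^n(L+\log\frac1\delta)^{O(1)}$.
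\end{prop}
\pf By Proposition \ref{p:vertex} it suffices to approximate the least
eigenvalue of each $(A^\sigma)^TA^\sigma$. Its logarithm is $L^{O(1)}$ in
absolute value. It can be located by bisection, using Gaussian elimination to
test positive definiteness. \epf

In the $\infty$-norm we need not enumerate the representatives.

\begin{theorem}\label{t:alg}
For arbitrary $k$, one can test the row $\W$-property and, if it holds,
calculate $\beta_\infty(\bA)$ exactly by solving $(n+1)2^n$ linear programs in
$n(k+1)$ variables. This takes time $2^nL^{O(1)}$ and polynomial space. It also
yields an estimate of every $\beta_p(\bA)$ within a factor $n^2$.
\end{theorem}
\pf For $s\in\{1,-1\}^n$ and nonnegative numbers $\mu_{ij}$, where
$1\leq i\leq n$ and $0\leq j\leq k$, put
\[
\Phi_s(\mu)=\sum_{i,j}s_i\mu_{ij}(A_j)_{i\cdot},\qquad
|\mu|=\sum_{i,j}\mu_{ij}.
\]
Given $y\in\R^n$ and $\mathbf{D}$, choose $s$ with $y_i=s_i|y_i|$ and set
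$\mu_{ij}=|y_i|(D_j)_{ii}$. Then
\begin{equation}\label{eq:corr}
\Phi_s(\mu)=y^TA_{\mathbf{D}},\qquad|\mu|=\|y\|_1 .
\end{equation}
Every pair $(s,\mu)$ arises in this way. Indeed, take
$y_i=s_i\sum_j\mu_{ij}$ and $(D_j)_{ii}=\mu_{ij}/|y_i|$, with arbitrary convex
weights when $y_i=0$.

By (\ref{eq:corr}), some $A_{\mathbf{D}}$ is singular if and only if one of the
$2^n$ systems $\Phi_s(\mu)=0$, $|\mu|=1$, $\mu\geq0$ is feasible. Suppose that
none is. The equation $y^TA_{\mathbf{D}}=e_l^T$ says that $y^T$ is the $l$-th
row of $A_{\mathbf{D}}^{-1}$. Hence, ignoring infeasible programs,
\begin{equation}\label{eq:lp}
\beta_\infty(\bA)=\max_{l}\ \max_{s}\ \max\{\,|\mu|:\ \Phi_s(\mu)=e_l^T,\
\mu\geq0\,\}.
\end{equation}
Each program is solvable exactly in polynomial time. Finally
$\beta_\infty/n\leq\beta_p\leq n\beta_\infty$, so $n\beta_\infty$ is the
required estimate. \epf

\textbf{Remark 2.1} The convex combination of inverses and the enumeration of
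sign vectors are adapted from Rohn's theory of interval matrices \cite{Rohn}.
One linear program per sign vector is also the usual test for well-separated
point sets, see \cite{BBG}.

\section{Lower bounds on the calculation time}

We need four lemmas. The first restates SETH for variables with values in
$\{0,\ldots,k\}$, by the standard grouping argument (compare \cite{LMS}).

A \emph{pattern} prescribes values for a nonempty set of variables. A
\emph{$(w,\Delta)$-instance} consists of $N$ variables and a list of forbidden
patterns. Each pattern involves at most $w$ variables, and each variable
occurs in at most $\Delta$ patterns. An assignment is \emph{satisfying} if it
extends none of the patterns.

\begin{lemma}\label{l:csp}
Assume SETH. For all $k\geq1$ and $0<\gamma<1$ there are $w,\Delta$ such that
satisfiability of $(w,\Delta)$-instances cannot be decided in time
$O((k+1)^{\gamma N})$.
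\end{lemma}
\pf Suppose that such an algorithm exists for all $w,\Delta$. Choose $\eta>0$
and an integer $t$ such that, with $t'=\lfloor t\log_2(k+1)\rfloor$,
\[
\gamma':=2\eta+\gamma\,\frac{t\log_2(k+1)}{t'}<1 .
\]
Take a CNF formula of width $w_0$ with $N_0$ variables. The sparsification
lemma \cite{IPZ} writes it, in time $2^{\eta N_0}N_0^{O(1)}$, as a disjunction
of at most $2^{\eta N_0}$ formulas of width at most $w_0$ in the same
variables. Each has at most $c_0N_0$ clauses, where $c_0=c_0(w_0,\eta)$. In
each of them, at most $\eta N_0$ variables occur more than $c_0w_0/\eta$ times.
Try all values of these variables, and discard formulas with an empty clause.

Now divide the $N_0$ variables into sets of size at most $t'$. Encode each set
by $t$ new variables through a surjection
$\{0,\ldots,k\}^t\to\{0,1\}^{t'}$. Each clause becomes a bounded number of
patterns on at most $w_0t$ variables. We get at most $2^{2\eta N_0}$ instances
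with $N=t\lceil N_0/t'\rceil$, and with $w,\Delta$ independent of $N_0$. They
can all be decided in time $2^{\gamma'N_0}N_0^{O(1)}$. Since $\gamma'$ does not
depend on $w_0$, this contradicts SETH. \epf

All our reductions pass through the following object. A \emph{layered system}
of order $n$ and height $h$ has unknowns $u_1,\ldots,u_n$ and consists of these
data.
\begin{itemize}
\item The indices are partitioned into \emph{groups} of size at least two. One
index in each group is its \emph{head}, and the others are \emph{members}. The
head of the group of $i$ is $\pi(i)$.
\item Each group has a \emph{level} in $\{0,\ldots,h\}$, and $\lambda(i)$ is
the level of the group of $i$. Exactly one group has level $0$. Its head is
the index $1$.
\item Each member $i$ has nonzero integer \emph{multipliers}
$\theta_{i0},\ldots,\theta_{ik}$.
\item Each head $i\neq1$ has an integer linear form $\ell_i(u)$ in the unknowns
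of levels below $\lambda(i)$. There is one further integer linear form
$\ell_*(u)$.
\end{itemize}
For $\sigma\in\{0,\ldots,k\}^n$ consider the equations
\begin{align}
u_i-\theta_{i\sigma_i}u_{\pi(i)}&=0\qquad(i\mbox{ a member}),\label{eq:a}\\
u_i-\ell_i(u)&=0\qquad(i\neq1\mbox{ a head}),\label{eq:b}\\
\ell_*(u)&=0.\label{eq:c}
\end{align}
Equations (\ref{eq:a}), (\ref{eq:b}) and $u_1=1$ determine an integer vector
$u^\sigma$, level by level. The system is \emph{solvable} if
$\ell_*(u^\sigma)=0$ for some $\sigma$. Let $E^\sigma$ be the $n\times n$
coefficient matrix of (\ref{eq:a})--(\ref{eq:c}). Let $B$ be the coefficient
matrix of (\ref{eq:b}) and (\ref{eq:c}), which does not depend on $\sigma$. The
system is \emph{signed} if $k=1$ and $\theta_{i0}=1$, $\theta_{i1}=-1$ for all
members $i$.

\begin{lemma}\label{l:enc}
Assume SETH. For all $k\geq1$ and $0<\varepsilon<1$ there are constants
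$h,c_1$ with the following property. Solvability of layered systems of order
$n$ and height $h$, with all coefficients at most $n^{c_1}$ in absolute value
and all multipliers powers of two, cannot be decided in time
$(k+1-\varepsilon)^nn^{O(1)}$. For $k=1$ the same holds with signed systems in
place of systems whose multipliers are powers of two.
\end{lemma}
\pf Write $k+1-\varepsilon=(k+1)^{\gamma_0}$. Choose an integer $g\geq1$ and a
number $\gamma$ with $\gamma_0(1+1/g)<\gamma<1$, and take $w,\Delta$ from Lemma
\ref{l:csp}. Implied constants depend only on $k$ and $\varepsilon$. We
transform a $(w,\Delta)$-instance with $N$ variables, in polynomial time, into
a layered system of order
\begin{equation}\label{eq:size}
N\leq n\leq(1+1/g)N+O(\log N)
\end{equation}
which is solvable if and only if the instance is satisfiable. This suffices,
because (\ref{eq:size}) gives
$(k+1-\varepsilon)^nn^{O(1)}=O((k+1)^{\gamma N})$.

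\emph{Step 1: groups and colors.} Put $h=w\Delta$. A variable shares a pattern
with fewer than $h$ other variables. So we can greedily give the variables
levels in $\{1,\ldots,h\}$ such that the variables of each pattern have
different levels. Split the levels into at most $N/g+h$ nonempty sets in
total, each of at most $g$ variables. Each set, together with a new head,
forms a group whose members are these variables.

A pattern meets at most $w$ groups, and a group meets at most $g\Delta$
patterns. So we can give the patterns labels from a set of size $wg\Delta$
such that patterns meeting a common group have different labels. The
\emph{shape} of a pattern is the set of pairs $(\lambda(v),j)$ such that it
prescribes the value $j$ for the variable $v$. Its \emph{color} is the pair
formed by its label and its shape. There are $O(1)$ colors.

\emph{Step 2: a path polynomial.} Form a directed multigraph whose nodes are a
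source $1$, the heads of Step 1, and a sink. For each pattern, with variables
$v_1,\ldots,v_m$ in increasing order of level, add new arcs
\[
1\to\pi(v_1)\to\cdots\to\pi(v_m)\to\mbox{sink},
\]
and give them the color of the pattern. We say that the first arc \emph{reads}
the index $1$, and that the arc leaving $\pi(v_t)$ reads $v_t$.

Take an indeterminate $X_a$ for each color $a$, and $Y_{\lambda j}$ for each
level $\lambda\geq1$ and value $j$. Given an assignment $\phi$, an arc of color
$a$ has weight $X_a$ if it reads $1$, and weight $X_aY_{\lambda(v),\phi(v)}$ if
it reads a variable $v$. The weight of a path is the product of the weights of
its arcs. Let $f_\phi$ be the sum of the weights of all paths from the source
to the sink. For a color $a$ with shape $\Omega$, call
\[
X_a^{|\Omega|+1}\prod_{(\lambda,j)\in\Omega}Y_{\lambda j}
\]
a \emph{bad monomial}. We claim that
\begin{equation}\label{eq:bad}
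\phi\mbox{ is satisfying}\iff\mbox{no bad monomial occurs in }f_\phi .
\end{equation}
If $\phi$ extends a pattern, then the path of that pattern has a bad weight,
and no cancellation takes place in $f_\phi$. Conversely, a path with a bad
weight has all its arcs of one color $a$. At a node other than the source and
the sink, the arcs of color $a$ belong to a single pattern, by the choice of
labels. So the path is the path of one pattern. The variables of this pattern
have different levels, and the factors $Y_{\lambda j}$ show that $\phi$ extends
it. This proves (\ref{eq:bad}).

\emph{Step 3: from polynomials to integers.} Levels increase along arcs, so a
path has at most $h+1$ arcs. Hence there are $N^{O(1)}$ paths, and all
exponents in $f_\phi$ and in the bad monomials are at most $h+1$. Let
$R=N^{O(1)}$, $R\geq2$, be a power of two larger than the number of paths. List
the indeterminates as $Z_0,\ldots,Z_{J-1}$, where $J=O(1)$, and substitute
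\[
Z_\iota=R^{(h+2)^\iota}.
\]
Different monomials become different powers $R^e$ with $0\leq e<(h+2)^J$. The
coefficients of $f_\phi$ become the digits of the integer $f_\phi$ in base $R$.
Let $\mathcal{T}$ be the set of binary positions $t<(h+2)^J\log_2R$ which do
not lie in the digit of a bad monomial. Then $0\in\mathcal{T}$ and
$|\mathcal{T}|=O(\log N)$. By (\ref{eq:bad}),
\begin{equation}\label{eq:digits}
\phi\mbox{ is satisfying}\iff f_\phi=\sum_{t\in\mathcal{T}'}2^t
\ \mbox{ for some }\mathcal{T}'\subseteq\mathcal{T}.
\end{equation}

\emph{Step 4: the system.} From now on $X_a$ and $Y_{\lambda j}$ denote the
substituted integers. They are even powers of two of size $N^{O(1)}$, where
``even'' means divisible by $2$. For a variable $v$ put
$\theta_{vj}=Y_{\lambda(v),j}$. For a node $i$ other than the source, let
$\ell_i(u)$ be the sum of $X_au_l$ over the arcs entering $i$, where $a$ is the
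color of the arc and $l$ is the index it reads.

The group of level $0$ has head $1$ and one member $i_t$ for each
$t\in\mathcal{T}$. The multiplier $\theta_{i_tj}$ is $2$ for $j=0$ and $4$ for
$j\geq1$. Put
\[
\ell_*(u)=2\ell_{\rm sink}(u)-\sum_{t\in\mathcal{T}}2^t(u_{i_t}-2u_1).
\]
Let $\sigma$ restrict to the assignment $\phi$ on the variables. By induction
on the level, $u^\sigma_i$ is the total weight of the paths from the source to
$i$, for each head $i$. Hence $\ell_{\rm sink}(u^\sigma)=f_\phi$, and
\[
\ell_*(u^\sigma)=2\Big(f_\phi-\sum_{t\in\mathcal{T}:\ \sigma_{i_t}\geq1}2^t\Big).
\]
By (\ref{eq:digits}), the system is solvable if and only if the instance is
satisfiable. Its order satisfies (\ref{eq:size}), and its coefficients are
$N^{O(1)}$.

Finally let $k=1$. In all the linear forms replace each member $u_i$ by
\[
\tfrac12(\theta_{i0}+\theta_{i1})u_{\pi(i)}
+\tfrac12(\theta_{i0}-\theta_{i1})u_i,
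\]
and then change the multipliers to $1$ and $-1$. The coefficients remain
integers, since the old multipliers are divisible by $2$. The values of
$u^\sigma$ at the heads and the value $\ell_*(u^\sigma)$ do not change. This
gives a signed system. \epf

In the rest of this section, layered systems obey the bounds of Lemma
\ref{l:enc}. Implied constants depend only on $k,h,c_1$, so a reduction may use
them as fixed numbers.

\begin{lemma}\label{l:gap}
If the system is not solvable, then
$\|u\|_2\leq n^{O(1)}\|E^\sigma u\|_2$ for all $u\in\R^n$ and all $\sigma$.
\end{lemma}
\pf Put $\xi=\|E^\sigma u\|_2$ and $v=u-u_1u^\sigma$. Then $v_1=0$, and $v$
satisfies each equation in (\ref{eq:a}) and (\ref{eq:b}) with error at most
$\xi$. Passing through the $h+1=O(1)$ levels gives $\|v\|_2\leq n^{O(1)}\xi$. In
the same way $\|u^\sigma\|_2\leq n^{O(1)}$. Since $\ell_*(u^\sigma)$ is a
nonzero integer,
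\[
|u_1|\leq|u_1\ell_*(u^\sigma)|\leq|\ell_*(u)|+|\ell_*(v)|\leq n^{O(1)}\xi .
\]
The claim follows from $u=u_1u^\sigma+v$. \epf

The next lemma converts a signed system into one matrix of the same order.
Number the indices so that each group is an interval beginning with its head.
Let $i^-$ be the cyclic predecessor of $i$ in its group.

\begin{lemma}\label{l:skew}
From a signed system of order $n$ one can construct in polynomial time an
integer matrix $M_0$ of order $n$, with entries $n^{O(1)}$ in absolute value,
and a positive integer $\Gamma=n^{O(1)}$, such that:
\begin{itemize}
\item[\rm(i)] $z^TM_0z\geq0$ for all $z$;
\item[\rm(ii)] if the system is solvable, then some principal submatrix of
$M_0$ is singular;
\item[\rm(iii)] otherwise every principal submatrix is nonsingular, and
$\|((M_0)_{SS})^{-1}\|_2\leq\Gamma$.
\end{itemize}
\end{lemma}
\pf Let $K_{il}=\mathrm{sign}(i-l)$ if $i$ and $l$ lie in the same group, and
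$K_{il}=0$ otherwise. Put
\[
F=B(I+K),\qquad M_0=K+F^TF .
\]
For $z\in\R^n$ write $u=(I+K)z$. Since $K$ is skew-symmetric, $I+K$ is
nonsingular and
\begin{equation}\label{eq:energy}
\|u\|_2\geq\|z\|_2,\qquad z^TM_0z=\|Fz\|_2^2=\|Bu\|_2^2 .
\end{equation}
This proves (i).

Within a group, $u_i=\sum_{l\leq i}z_l-\sum_{l>i}z_l$. Hence $(Kz)_i+z_i=u_i$,
while $(Kz)_i-z_i$ equals $u_{i^-}$ for a member and $-u_{i^-}$ for the head.
Therefore
\begin{equation}\label{eq:squares}
4z_i(Kz)_i=u_i^2-u_{i^-}^2\qquad(i=1,\ldots,n).
\end{equation}

Suppose that $\ell_*(u^\sigma)=0$, and take $u=u^\sigma$. Then $z\neq0$ and
$Fz=Bu=0$. Moreover $|u_i|$ is constant on each group. By (\ref{eq:squares}),
$z_i(M_0z)_i=0$ for all $i$. If $S$ is the support of $z$, then
$(M_0)_{SS}z_S=0$. This proves (ii).

Suppose that the system is not solvable. Let $z$ be supported in $S$ with
$\|z\|_2=1$, and put $\xi=\|(M_0)_{SS}z_S\|_2$. We must show that
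$\xi\geq n^{-O(1)}$, and we may assume $\xi\leq1$. We have
$|z_i(M_0z)_i|\leq\xi$ for all $i$, and $\|Fz\|_2=\|Bu\|_2\leq\xi^{1/2}$ by
(\ref{eq:energy}). Thus
\[
|z_i(Kz)_i|\leq\xi+\|F\|_2\,\xi^{1/2}\leq n^{O(1)}\xi^{1/2}.
\]
By (\ref{eq:squares}),
\[
\big||u_i|-|u_{i^-}|\big|\leq|u_i^2-u_{i^-}^2|^{1/2}\leq n^{O(1)}\xi^{1/4}.
\]
Summing along a group gives
$\big||u_i|-|u_{\pi(i)}|\big|\leq n^{O(1)}\xi^{1/4}$. For each member choose
$\sigma_i$ so that $\theta_{i\sigma_i}u_iu_{\pi(i)}\geq0$. Then
$\|E^\sigma u\|_2\leq n^{O(1)}\xi^{1/4}$. Lemma \ref{l:gap} and
(\ref{eq:energy}) give $1\leq\|u\|_2\leq n^{O(1)}\xi^{1/4}$, which proves
(iii). \epf

We can now prove the main result.

\begin{theorem}\label{t:P}
Assume SETH. For every $0<\varepsilon<1$ there is a constant $C$ with the
following property. Among integer matrices of order $n$ with entries at most
$n^C$ in absolute value, no algorithm distinguishes the $P$-matrices from the
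matrices with a negative principal minor in time
$(2-\varepsilon)^nn^{O(1)}$. In particular, for each $k\geq1$, the row
$\W$-property cannot be tested in time $(2-\varepsilon)^nL^{O(1)}$.
\end{theorem}
\pf Given a signed system, take $M_0$ and $\Gamma$ from Lemma \ref{l:skew} and
put
\[
M=2\Gamma M_0-I .
\]
If the system is solvable, then some $I+M_{SS}$ is singular. Since
$\det(I+M_{SS})$ is $1$ plus the sum of the principal minors of $M_{SS}$, one
of these minors is negative.

Suppose that the system is not solvable, and fix $S$. The matrix
$(M_0)_{SS}+tI$ is nonsingular for $t>0$ by (i), and for $|t|\leq1/(2\Gamma)$
by (iii). Its determinant is positive for large $t$, and hence also at
$t=-1/(2\Gamma)$. So $M$ is a $P$-matrix.

The first claim now follows from Lemma \ref{l:enc}. For the second, take
$\bA=(I,M,\ldots,M)$. \epf

\textbf{Remark 3.1} Theorem \ref{t:P} applies to recognizing any class which
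contains the $P$-matrices and is contained in the $P_0$-matrices, for example
the sufficient matrices. Also, the matrices $E^\sigma$ are the row
representatives of a block matrix, and $E^\sigma$ is singular exactly when
$\ell_*(u^\sigma)=0$. So under SETH the base $k+1$ is necessary for testing
whether all determinants $\det A^\sigma$ are nonzero. Testing whether they are
nonzero and of one sign, which is the row $\W$-property, needs only the base
$2$.

\medskip
The Cayley transform, used as in \cite{Rump}, carries the result over to
interval matrices. Their regularity can be tested in time $2^nL^{O(1)}$ by one
linear program per orthant.

\begin{cor}
Assume SETH, and let $0<\varepsilon<1$. No algorithm decides in time
$(2-\varepsilon)^nL^{O(1)}$ whether all matrices in the interval matrix
$[A-I,A+I]$ are nonsingular.
\end{cor}
\pf Given $M$, multiply it by one of $1,\ldots,n+1$ so that $M-I$ is
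nonsingular. This does not affect the $P$-property. With $A=(M+I)(M-I)^{-1}$,
\[
2(I-D+DM)=(A+2D-I)(M-I).
\]
As $d$ ranges over $[0,1]^n$, the matrix $A+2D-I$ ranges over $[A-I,A+I]$. So
this interval matrix is regular if and only if $M$ is a $P$-matrix. \epf

One may hope that the error bound is cheaper when the row $\W$-property is
known in advance and a rough estimate is enough. The next theorem excludes
this.

\begin{theorem}\label{t:approx}
Assume SETH. Let $0<\varepsilon<1$, $1\leq p\leq\infty$, and let $c$ be a
positive integer. No algorithm estimates $\beta_p(I,M)$ within a factor
$2^{n^c}$, for all positive definite rational matrices $M$ (not necessarily
symmetric), in time $(2-\varepsilon)^nL^{O(1)}$.
\end{theorem}
\pf Given a signed system, put $M=M_0+\delta I$ with $\delta=2^{-n^{c+1}}$. By
Lemma \ref{l:skew}(i), $M$ is positive definite. Its binary length is
polynomial in $n$. Up to a simultaneous permutation of rows and columns, the
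row representatives of $(I,M)$ are the matrices
\[
\left[\begin{array}{cc}M_{SS}&M_{S\bar S}\\0&I\end{array}\right],
\]
where $\bar S$ is the complement of $S$. If the system is solvable, one of
them has the eigenvalue $\delta$, and so $\beta_p(I,M)\geq1/\delta$.

Otherwise $\|M_{SS}^{-1}\|_2\leq2\Gamma$ for all nonempty $S$ once $n$ is
large. Each of the inverses then has $2$-norm at most $1+2\Gamma(1+\|M\|_2)$,
and $\beta_p(I,M)\leq n^{O(1)}$ by Proposition \ref{p:vertex}. For large $n$ we
have $2^{n^c}n^{O(1)}<1/\delta$. Hence the estimate decides solvability, and
Lemma \ref{l:enc} applies. \epf

We turn to dominant blocks, for which the explicit estimates of \cite{WW} are
available. We first treat the $\infty$-norm and then the $2$-norm.

\begin{theorem}\label{t:inf}
Assume SETH. For all $k\geq1$ and $0<\varepsilon<1$ there is $C$ such that no
algorithm estimates $\beta_\infty(\bA)$ within a factor $1+n^{-C}$ in time
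$(2-\varepsilon)^nn^{O(1)}$, even for dominant $\bA$ with integer entries at
most $n^C$ in absolute value.
\end{theorem}
\pf It suffices to treat $k=1$, since a block may be repeated. Start with a
signed system.

\emph{Step 1: a diagonally dominant quadratic form.} Let $1/\rho$ be a positive
integer. Introduce the variables $v_i=\rho^{\lambda(i)}u_i$ and the form
\[
Q(v)=u_1^2+\sum_{{\rm heads}\ i\neq1}\rho^{2\lambda(i)}(u_i-\ell_i(u))^2
+\rho^{2h+2}\ell_*(u)^2 .
\]
Each $\ell_i$ involves only lower levels. So, as forms in $v$, both
$\rho^{\lambda(i)}\ell_i(u)$ and $\rho^{h+1}\ell_*(u)$ have coefficients at most
$\rho\,n^{c_1}$ in absolute value. Hence we can choose $1/\rho=n^{O(1)}$ such
that
\[
Q(v)=\sum_{{\rm heads}\ i}v_i^2+v^TWv,\qquad W=W^T,\qquad
\|W\|_\infty\leq\frac1{2n}.
\]
Let $\Lambda$ be the diagonal matrix with entry $1/n$ at each member and entry
$1-m_i/n$ at a head $i$ whose group has $m_i$ members. Put $H=\Lambda+W$. Then
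\begin{equation}\label{eq:H}
H_{ii}-\sum_{l\neq i}|H_{il}|\geq\frac1{2n},\qquad
v^THv\geq\frac{\|v\|_2^2}{2n},\qquad\|H\|_2\leq\|H\|_\infty\leq2 .
\end{equation}

Let $V_\sigma$ be the subspace defined by (\ref{eq:a}). These equations are the
same in $u$ and in $v$. On $V_\sigma$ the numbers $|v_i|$ are constant in each
group, so $v^THv=Q(v)$ there. For a subspace $V$ put
\[
\psi(V)=\max_{v\in V}\,(2v_1-v^THv).
\]
If $\ell_*(u^\sigma)=0$, the choice $u=u^\sigma$ gives $\psi(V_\sigma)\geq1$. If
the system is not solvable, Lemma \ref{l:gap} gives a number
$\zeta=n^{-O(1)}$, $\zeta\leq1$, such that on every $V_\sigma$,
\[
Q(v)-v_1^2\geq\rho^{2h+2}\|E^\sigma u\|_2^2\geq\zeta v_1^2 .
\]
In that case $\psi(V_\sigma)\leq1/(1+\zeta)\leq1-\zeta/2$ for all $\sigma$.

\emph{Step 2: two blocks which select the subspace.} Let $T$ be the permutation
matrix with $(Tv)_i=v_{i^-}$. For a positive integer $\tau$ put
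\[
\tilde A_0=\tau(I-T)+H,\qquad\tilde A_1=\tau(I+T)+H .
\]
By (\ref{eq:H}), this pair satisfies (\ref{eq:dom}) with margin at least
$1/(2n)$. Its row representatives are the matrices
$\tilde A=\tau(I-\Sigma T)+H$, where $\Sigma$ is diagonal with entries $\pm1$.
They satisfy $\|\tilde A^{-1}\|_\infty\leq2n$.

Fix $\Sigma$ and put $V=\ker(I-\Sigma T)$. On a group where the product of the
signs of $\Sigma$ is $1$, this kernel is spanned by a vector with entries
$\pm1$. On the other groups it is zero. So $V$ is contained in some
$V_\sigma$. Conversely, every $V_\sigma$ occurs as $V$: take
$\Sigma_{ii}=s_is_{i^-}$, where $s$ is a vector in $V_\sigma$ with entries
$\pm1$.

Let $x=\tilde A^{-1}e_1$. We claim that
\begin{equation}\label{eq:x1}
\|x\|_\infty=x_1,\qquad|x_1-\psi(V)|\leq25n^4/\tau .
\end{equation}
For $i\neq1$ we have $(\tilde Ax)_i=0$, so $|x_i|<\|x\|_\infty$ by strict
dominance. Also $x_1=x^T\tilde Ax>0$, because $\Sigma T$ is orthogonal and $H$
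is positive definite. This proves the equality.

Next, $\|(I-\Sigma T)x\|_\infty=\|e_1-Hx\|_\infty/\tau\leq5n/\tau$. Going once
around each group shows that $x$ is within $5n^2/\tau$ of $V$ in the
$\infty$-norm. Thus $\|x-\Pi x\|_2\leq5n^3/\tau$, where $\Pi$ is the orthogonal
projection onto $V$. Since $\Sigma T$ is orthogonal, $\Pi(I-\Sigma T)=0$, and so
$\Pi Hx=\Pi e_1$. The maximizer $v^*\in V$ in the definition of $\psi(V)$
satisfies $\Pi Hv^*=\Pi e_1$ and $\psi(V)=v_1^*$. Therefore
\[
\Pi H(\Pi x-v^*)=\Pi H(\Pi x-x).
\]
Taking the inner product with $\Pi x-v^*$ and using (\ref{eq:H}) gives
$\|\Pi x-v^*\|_2\leq4n\|\Pi x-x\|_2$. Hence $\|x-v^*\|_2\leq25n^4/\tau$, which
proves (\ref{eq:x1}).

\emph{Step 3: reading off one entry.} Obtain $A_j$ from $\tilde A_j$ by
multiplying its first row by $\nu>0$. The pair $\bA$ remains dominant. In the
inverse of each representative the first column is divided by $\nu$. So the
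representative $A$ corresponding to $\tilde A$ satisfies
\[
\|x\|_\infty\leq\nu\|A^{-1}\|_\infty\leq\|x\|_\infty+2n\nu .
\]
Choose integers $\tau$ and $1/\nu$ of size $n^{O(1)}$ with
$25n^4/\tau+2n\nu\leq\zeta/8$. The function $\psi$ is monotone under inclusion.
By Proposition \ref{p:vertex} and (\ref{eq:x1}),
\[
\nu\beta_\infty(\bA)\geq1-\zeta/8\ \mbox{ if the system is solvable},\qquad
\nu\beta_\infty(\bA)\leq1-3\zeta/8\ \mbox{ otherwise}.
\]
The ratio of these two thresholds is at least $1+\zeta/4$. The entries of $\bA$
have a common denominator of size $n^{O(1)}$, and clearing it changes neither
this ratio nor dominance. Lemma \ref{l:enc} completes the proof. \epf

\begin{theorem}\label{t:spec}
Assume SETH. For all $k\geq1$ and $0<\varepsilon<1$ there is $C$ such that no
algorithm estimates $\beta_2(\bA)$ within a factor $1+n^{-C}$ in time
$(k+1-\varepsilon)^nn^{O(1)}$, even for dominant $\bA$ with $k+1$ blocks and
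integer entries at most $n^C$ in absolute value.
\end{theorem}
\pf Start with a layered system whose multipliers are powers of two. Define
$H_0,\ldots,H_k$ row by row:
\[
(H_j)_{i\cdot}=(B^TB)_{i\cdot}+
\begin{cases}
\theta_{ij}^{-2}e_i^T-2\theta_{ij}^{-1}e_{\pi(i)}^T,&i\mbox{ a member},\\
m_ie_i^T,&i\mbox{ a head whose group has }m_i\mbox{ members}.
\end{cases}
\]
For every row representative $H^\sigma$,
\begin{equation}\label{eq:sos}
u^TH^\sigma u=\|Bu\|_2^2+\sum_{{\rm members}\ i}
\Big(\frac{u_i}{\theta_{i\sigma_i}}-u_{\pi(i)}\Big)^2 .
\end{equation}
The right-hand side is at least $n^{-2c_1}\|E^\sigma u\|_2^2$. By Lemma
\ref{l:gap}, there is a power of two $\Theta=n^{O(1)}$, $\Theta\geq2$, such that
\[
\sum_l\max_j|(H_j)_{il}|\leq\Theta,\qquad\|H^\sigma\|_2\leq\Theta
\]
for all $i$ and $\sigma$, and such that $u^TH^\sigma u\geq\|u\|_2^2/\Theta$ for
all $u$ and $\sigma$ whenever the system is not solvable.

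Put $A_j=I+\Theta^{-3}H_j$. These blocks satisfy (\ref{eq:dom}) with margin at
least $1-\Theta^{-2}$. By Proposition \ref{p:vertex},
\[
\beta_2(\bA)^{-2}=\min_\sigma\min_{\|u\|_2=1}
\Big(1+2\Theta^{-3}u^TH^\sigma u+\Theta^{-6}\|H^\sigma u\|_2^2\Big).
\]
If the system is solvable, (\ref{eq:sos}) vanishes at some $u^\sigma$, and so
$\beta_2(\bA)^{-2}\leq1+\Theta^{-4}$. Otherwise
$\beta_2(\bA)^{-2}\geq1+2\Theta^{-4}$. The corresponding thresholds for
$\beta_2(\bA)$ have ratio at least $1+\Theta^{-4}/4$. All denominators in $\bA$
are powers of two of size $n^{O(1)}$, so they can be cleared as before. Lemma
\ref{l:enc} completes the proof. \epf

\textbf{Remark 3.2} Unlike Theorem \ref{t:approx}, Theorem \ref{t:spec} cannot
be extended to large factors when $k\geq2$. Indeed, Theorem \ref{t:alg}
estimates $\beta_2$ within a factor $n^2$ in time $2^nL^{O(1)}$.

\section{Examples}

The first example illustrates Theorem \ref{t:alg}. The other two illustrate
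the two steps of the proof of Theorem \ref{t:P}. All can be checked by hand.

\medskip
\textbf{Example 4.1} \cite[Example 4.3]{WW} Let $\bA=(A_0,A_1,A_2,A_3)$ with
\[
A_0=\begin{bmatrix}1&1\\-1&1\end{bmatrix},\quad
A_1=\begin{bmatrix}1&0\\-2&1\end{bmatrix},\quad
A_2=\begin{bmatrix}4&1\\0&1\end{bmatrix},\quad
A_3=\begin{bmatrix}2&0\\-3&1\end{bmatrix}.
\]
Row rearrangement leads to $36$ maximizations. For (\ref{eq:lp}), put
$x^s=\pm(1,4)^T$ when $s=\pm(1,1)$, and $x^s=\pm(2,-1)^T$ when $s=\pm(1,-1)$.
Then $s_i(A_jx^s)_i\geq1$ for all $i,j$, so $|\mu|\leq\Phi_s(\mu)x^s$ for all
$\mu\geq0$. This proves the row $\W$-property and bounds every program in
(\ref{eq:lp}) by $4$. The identity $3(A_1)_{1\cdot}+(A_3)_{2\cdot}=e_2^T$ gives
a feasible point with value $4$. Hence $\beta_\infty(\bA)=4$.

\medskip
\textbf{Example 4.2} Let the variable $v_1$ have level $1$, and let $v_2,v_3$
lie in one group of level $2$. Forbid $(v_1,v_2)=(0,0)$, with color $a$, and
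$(v_1,v_3)=(1,1)$, with color $b$. The polynomial in Lemma \ref{l:enc} is
\[
f_\phi=(X_a+X_b)^2\,Y_{1,\phi(v_1)}
\big(X_aY_{2,\phi(v_2)}+X_bY_{2,\phi(v_3)}\big).
\]
Six of the eight paths mix the two colors. Their contribution is absorbed by
the members of level $0$. The assignment is rejected exactly when
$X_a^3Y_{10}Y_{20}$ or $X_b^3Y_{11}Y_{21}$ occurs.

\medskip
\textbf{Example 4.3} Take a signed system with the single group $\{1,2,3\}$.
For $\ell_*=u_1+2u_2+u_3$ and for $\ell_*=u_1+u_2+u_3$, Lemma \ref{l:skew}
gives, respectively,
\[
M_0=\begin{bmatrix}16&7&-9\\9&4&-5\\-7&-3&4\end{bmatrix}
\quad\mbox{and}\quad
M_0=\begin{bmatrix}9&2&-4\\4&1&-2\\-2&0&1\end{bmatrix}.
\]
In both cases the principal minors of order two equal $1$. Those of odd order
are the values of $\ell_*(u)^2$ at the four vectors $u=(1,\pm1,\pm1)^T$. They
are $16,4,4,0$ for the first matrix, whose system is solvable, and $9,1,1,1$
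for the second, whose system is not.

\section{Conclusion}

Under SETH, the optimal base of the calculation time is $2$ for the $P$-matrix
test, for the row $\W$-property and for the $\infty$-norm error bound constant
of the EVLCP. For the $2$-norm constant with inverse polynomial relative
accuracy it is $k+1$. In the worst case, dominance of the blocks does not lower
these bases for accurate calculation, and positive definiteness does not lower
the base $2$ even for very rough estimates.

Two cases remain open. For the exact value of $\beta_1$ with $k\geq2$, our
upper and lower bounds do not match. Also, Theorem \ref{t:inf} uses two general
dominant blocks. We do not know whether $\beta_\infty(I,M)$ can be calculated
in time $(2-\varepsilon)^nL^{O(1)}$ when $M$ is strictly diagonally dominant
with positive diagonal.

\end{document}
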